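# COSTS AT WHICH A SEPARABLE SUM HAS NO CONSTRAINED MAXIMUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $E(q)=\sum_n e(n,q_n)$ and $C(q)=\sum_n c(n,q_n)\in\mathbb R^k$, where $q_n$ ranges over a compact metric space, the $c(n,\cdot)$ are continuous with summable bounds, and the $e(n,\cdot)$ are upper semicontinuous. Wagner and Stone proved that if $E$ is bounded above, then $E$ attains a maximum subject to $C=w$ for every feasible $w$. We determine how much of this survives without the bound. The set $F$ of feasible costs admitting no maximum is always coanalytic. Conversely, there is a fixed set $W$ of Hausdorff dimension zero such that every coanalytic subset of $[0,1]^k\setminus W$ occurs as $F$. For $k=1$, a subset of $(0,1)$ occurs as $F$ after a homeomorphism of $[0,1]$ iff it is coanalytic and its complement is uncountable in every subinterval. When each $q_n$ has finitely many values, the condition is that the set be coanalytic and meager, and the homeomorphism cannot be omitted even if null sets are ignored. With two values for each $q_n$, $F$ can still be non-Borel, and so can the range of a $\sigma$-finite measure with values in the plane.

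**1. Introduction.** We consider the maximization of a separable effectiveness functional $E$ when a separable cost functional $C$ must equal a given vector $w$. The main result of Wagner and Stone [11, Theorem 6.13 (iii)] gives a maximum for every feasible $w$, under Borel and upper closure conditions, if $C$ is bounded and *either* the underlying measure is nonatomic *or* $E$ is bounded above. It builds on the compactness theorems for ranges of vector measures and integrals; see Halmos [6] and Blackwell [3].

For the remaining case, that of an unbounded sum over atoms, [11, Remark 6.14] makes two observations. An example exhibits a cost at which there is no maximum. On the other hand, if $E$ takes the value $\infty$, it does so at a dense set of feasible costs. One might therefore hope for an existence theorem with a small or simply described exceptional set. We call the set of feasible costs without a maximum the *failure set*, and we ask what it can be. We work throughout with compact sets of alternatives, continuous cost, and upper semicontinuous effectiveness, as in [11, Remark 6.4].

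The main result is Theorem 4.2: off a fixed set of Hausdorff dimension zero, the failure set is an arbitrary coanalytic subset of the unit cube. For instance, the feasible costs can fill $[0,1]$ while a maximum exists exactly at the rational numbers and the Liouville numbers. Section 3 gives the matching restrictions, and Corollary 4.3 combines the two into a classification of failure sets for one constraint, up to a homeomorphism of the cost interval.

With finitely many alternatives at each atom the answer is different. A maximum then exists at all feasible costs outside a meager set (Theorem 3.1 (iii)). For one constraint, every meager coanalytic subset of $(0,1)$ occurs after a homeomorphism (Corollary 5.5). The number of alternatives in that construction grows from atom to atom. Section 6 shows by a counting argument that the homeomorphism is needed.

Section 7 treats two alternatives per atom, the setting of the Neyman–Pearson lemma. Given any positive rewards which tend to zero and are not summable, suitable summable costs make the failure set non-Borel. This bears on sets of subsums of series. On the line these are $F_\sigma$ sets; see [7] and [2, § 1]. Bartoszewicz, Głąb and Marchwicki [2, Theorem 3.10 and its proof] showed that for conditionally convergent series in the plane they are analytic, and gave Borel examples which are neither $F_\sigma$ nor $G_\delta$. Corollary 7.2 shows that they need not be Borel.

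We know of no earlier description of failure sets beyond [11, Remark 6.14]. That addition can produce non-Borel sets goes back to Erdős and Stone [4], who added a compact set to a $G_\delta$ set. The lemmas of § 2 are standard in substance, and other borrowed devices are credited where they are used.

**2. Preliminaries.** We write $\omega=\{1,2,\dots\}$, $\bar\omega=\{0,1,2,\dots,\infty\}$, and $2^\omega=\{0,1\}^\omega$. The abbreviations u.s.c. and l.s.c. stand for upper and lower semicontinuous. For sets of numbers, $A+B$ and $A-B$ are the algebraic sum and difference.

We use the following facts from [9]. The analytic subsets of a Polish space $X$ are the projections of the $G_\delta$ subsets of $X\times2^\omega$, and their complements are called coanalytic. Continuous images of Borel sets are analytic. Analytic sets have the Baire property, and uncountable ones contain Cantor sets. Some analytic subset of $2^\omega$ is not Borel.

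A *problem* consists of nonempty compact metric spaces $Y(n)$, continuous functions $c(n,\cdot):Y(n)\to\mathbb R^k$, and u.s.c. functions $e(n,\cdot):Y(n)\to\mathbb R$, for $n\in\omega$, such that
$$\sum_n\max_y|c(n,y)|<\infty.\tag{2.1}$$
An *allocation* is a point $q$ of the compact space $\Psi=\prod_nY(n)$. Its *cost* $C(q)=\sum_nc(n,q_n)$ is continuous in $q$. Let $E^+(q)$ and $E^-(q)$ be the sums of the positive and negative parts of the $e(n,q_n)$. On the set $\Phi$ where these are not both infinite, put $E=E^+-E^-$.

This is the framework of [11] for counting measure. Condition (2.1) amounts to the boundedness of the range of $C$ assumed there, as one sees by changing finitely many coordinates of one allocation. Define
$$v(w)=\sup\{E(q):q\in\Phi,\ C(q)=w\},\qquad\sup\varnothing=-\infty.$$
The *failure set* $F$ consists of those $w\in C(\Phi)$ for which this supremum is not attained. As in [11], an infinite value may be attained. In particular $v>-\infty$ on $F$.

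In a countable product of finite sets, $\xi|n$ is the prefix of $\xi$ of length $n$. For a prefix $\alpha$, we write $|\alpha|$ for its length, $[\alpha]$ for the cylinder of points extending it, and $\alpha^-$ for $\alpha$ without its last entry.

LEMMA 2.1. *Let $\Lambda$ be a subset of a countable product of finite sets, and let $f:\Lambda\to\bar\omega$ be l.s.c. There is a function $h$ on prefixes, with $h(\varnothing)=0$ and $h(\alpha)-h(\alpha^-)\in\{0,1\}$, such that $H(\xi)=\lim_nh(\xi|n)$ equals $f$ on $\Lambda$ and is finite and locally constant off the closure of $\Lambda$.*

*Proof.* Let the increment at $\alpha$ be 1 iff $[\alpha]\cap\Lambda$ is nonempty and $f>h(\alpha^-)$ throughout that set. For $\xi\in\Lambda$, induction gives $h(\xi|n)\le f(\xi)$. If $H(\xi)<f(\xi)$, then by semicontinuity the increment at $\xi|n$ is 1 for all large $n$, which is absurd. On a cylinder missing $\Lambda$ there are no further increments.

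LEMMA 2.2. *If $S\subset\mathbb R^k$ is analytic, there is an l.s.c. function $\gamma:\mathbb R^k\times2^\omega\to\bar\omega$ such that $\sup_z\gamma(w,z)=\infty$ for every $w$, the supremum being attained iff $w\in S$.*

*Proof.* Write $S$ as the projection of $\bigcap U_i$, where the $U_i$ are open and decreasing. Let $\gamma(w,0z)$ be the number of $i$ with $(w,z)\in U_i$. Let $\gamma(w,1z)$ be the position of the first 1 in $z$, or 0 if there is none.

The next lemma is essentially due to Gorman [5].

LEMMA 2.3. *Suppose $M\subset(0,1)$ is meager and $S\subset(0,1)$ contains a Cantor set in every subinterval. Then $\varphi(M)\subset S$ for some increasing homeomorphism $\varphi$ of $[0,1]$.*

*Proof.* Cover $M$ by compact nowhere dense sets $K_n$. Starting from the identity on $\{0,1\}$, we successively extend an increasing bijection between compact nowhere dense sets, keeping its range in $S\cup\{0,1\}$.

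At stage $n$, consider each gap $(a,b)$ of the domain and the corresponding gap $(a',b')$ of the range. Take a Cantor set in $[a,b]$ containing $a$, $b$ and $K_n\cap[a,b]$. Take a Cantor set in $[a',b']$ consisting of $a'$, $b'$ and a two-sided sequence of Cantor subsets of $S$ converging to these points. Both can be chosen with gaps shorter than $1/n$. Any two Cantor subsets of the line are order isomorphic, so the bijection extends to them.

In the limit we have an increasing bijection between dense subsets of $[0,1]$. It extends to the required homeomorphism.

**3. Restrictions on the failure set.** We first show what remains of the existence theorem when $E$ is not bounded above.

THEOREM 3.1. *For every problem:*

(i) *$F$ is coanalytic;*

(ii) *every nonempty open $U\subset\mathbb R^k$ contains a Cantor set disjoint from $F$;*

(iii) *if every $Y(n)$ is finite or countable, then $F$ is meager in $\mathbb R^k$.*

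*Proof.* The functions $G_n(q)=\sum_{i\le n}e(i,q_i)^+-E^-(q)$ are u.s.c. on $\Psi$. For real $r$, we have $q\in\Phi$ and $E(q)>r$ iff $G_n(q)\ge r+1/n$ for some $n$. Hence $\{v>r\}$ is $\sigma$-compact and $v$ is Borel. Now $F$ is obtained from $\{v>-\infty\}$ by removing the image under $C$ of the Borel set $\{q\in\Phi:E(q)=v(C(q))\}$. This proves (i).

Let $e(n,\cdot)$ attain its maximum $m_n$ at $y_n$. If $\sum m_n^+<\infty$, then $E$ is defined and u.s.c. on all of $\Psi$, and $F$ is empty. So assume $\sum m_n^+=\infty$. We claim that $F\cap U$ is meager under the following hypothesis:

(3.1) *There are countable sets $D_n$ such that $c(n,q_n)\in D_n$ for all $n$ whenever $E^-(q)<\infty$ and $C(q)\in U$.*

Suppose not. By (i), $F$ is comeager in some ball in $U$. It is covered by the countably many compact sets $C(\{E^-\le j\})$. Hence there are an integer $j$, a closed ball $B_0\subset U$, and dense open sets $O_1,O_2,\dots$ such that, with $Q_0=\{E^-\le j\}$,
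$$B_0\subset C(Q_0),\qquad B_0\cap\bigcap_iO_i\subset F.$$
All balls here have positive radius. We choose inductively disjoint finite sets $J_i\subset\{n:m_n>0\}$ with $\sum_{n\in J_i}m_n\ge1$, and closed balls $B_i\subset B_{i-1}\cap O_i\cap C(Q_i)$, where
$$Q_i=\{q\in Q_{i-1}:q_n=y_n\text{ for }n\in J_i\}.$$

Let $B'$ be concentric with $B_{i-1}$, with half its radius, say $\rho$. Take $J_i$ so far out that changes on $J_i$ alter costs by less than $\rho$. Each $w\in B'$ is the cost of some $q\in Q_{i-1}$. Replacing $q_n$ by $y_n$ on $J_i$ does not increase $E^-$, so it gives a member of $Q_i$. By (3.1), the change in cost has only countably many possible values. Thus $B'$ is covered by countably many compact sets $C(Q_i)+\delta$ with $|\delta|<\rho$. By Baire's theorem, $C(Q_i)\cap B_{i-1}$ has interior, and $B_i$ can be chosen.

Take $w\in\bigcap B_i$, so that $w\in F$. By compactness, $w=C(q)$ for some $q\in\bigcap Q_i$. Then $E^-(q)\le j$ and $E^+(q)=\infty$, so $w\notin F$. This proves the claim, and with it (iii).

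For (ii), it suffices to show that the analytic set $U\setminus F$ is uncountable. Let $D_n$ be the countable set of points of $c(n,Y(n))$ which are not condensation points of that set. If (3.1) holds for these $D_n$, we are done. Otherwise there are $q$ and $n$ such that $E^-(q)<\infty$, $C(q)\in U$, and $c(n,q_n)$ is a condensation point. Replace $q_i$ by $y_i$ for all sufficiently large $i$ with $m_i>0$. This makes $E=\infty$ and keeps the cost in $U$. Varying the $n$th coordinate now gives uncountably many costs in $U$ at which $\infty$ is attained.

**4. Failure sets with compact sets of alternatives.** We show that, outside a very small set of costs, the constraint can force all atoms to choose the same alternative. Separability is then no restriction.

Choose positive integers $L_i$ such that the products $\Pi_i=(2L_1+1)\cdots(2L_i+1)$, with $\Pi_0=1$, satisfy $\Pi_i\ge(3\Pi_{i-1})^i$. For a sequence $x$ with $x_i\in\{0,\dots,2L_i\}^k$, put $\langle x\rangle=\sum_ix_i/\Pi_i$. These points fill $[0,1]^k$. Partition $\omega$ into infinite sets $J(n,j)$, $n,j\in\omega$, and define
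$$W(n,j)=\{\langle x\rangle:x_i\in\{0,L_i,2L_i\}^k\text{ for all }i\in J(n,j)\},\qquad W=\bigcup_{n,j}W(n,j).$$
For each $i\in J(n,j)$, the compact set $W(n,j)$ is covered by $(3\Pi_{i-1})^k$ cubes of side $1/\Pi_i$. Hence $W$ is $\sigma$-compact, meager, and of Hausdorff dimension zero.

Let $\Omega=\prod_i(\{0,\dots,2L_i\}^k\times\{0,1\})$. We write its points as $\xi=(x,z)$ with $z\in2^\omega$.

LEMMA 4.1. *With $Y(n)=\Omega$ for all $n$, there are continuous $c(n,\cdot)$ satisfying* (2.1) *such that the constant allocation with value $(x,z)$ has cost $\langle x\rangle$, and every nonconstant allocation has its cost in $W$.*

*Proof.* Fix a decomposition of each digit vector as $x_i=x_i'+x_i''$, with a coarse part $x_i'\in\{0,L_i\}^k$ and a fine part $x_i''\in\{0,\dots,L_i\}^k$. List the cylinders of $\Omega$ as $\beta_1,\beta_2,\dots$. A position $i\in J(n,j)$ is shared by the atoms $n$ and $n+1$ according to the rule
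$$(s_{n,i}(\xi),\,s_{n+1,i}(\xi))=\begin{cases}(x_i',x_i'')&\text{if }\xi\in\beta_j,\\(x_i'',x_i')&\text{if }\xi\notin\beta_j.\end{cases}$$
Put $s_{m,i}=0$ for all other $m$, and let $c(n,\xi)=\sum_is_{n,i}(\xi)/\Pi_i$. Continuity and (2.1) follow from $\sum_i2L_i/\Pi_i=1$.

For any allocation, $C(q)=\langle u\rangle$, where $u_i=s_{n,i}(q_n)+s_{n+1,i}(q_{n+1})$ for $i\in J(n,j)$. If $q$ is constant, then $u=x$. If $q_n\ne q_{n+1}$, choose $\beta_j$ containing $q_n$ but not $q_{n+1}$. Both atoms then contribute coarse parts at every position in $J(n,j)$, so $C(q)\in W(n,j)$.

THEOREM 4.2. *Let $Y$ and $c$ be as in Lemma* 4.1, *so that $C(\Psi)=[0,1]^k$. For every coanalytic $T\subset[0,1]^k\setminus W$ there is an $e\ge0$ for which $F=T$. It can be chosen in either of the following ways:*

(i) *each $e(n,\cdot)$ is continuous with values in $\{0,1\}$, and $v=\infty$ on $[0,1]^k$;*

(ii) *each $e(n,\cdot)$ is u.s.c. with values in $[0,2]$, and $v=1$ on $[0,1]^k\setminus W$.*

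*Proof.* Take $\gamma$ from Lemma 2.2 with $S=\mathbb R^k\setminus T$. Apply Lemma 2.1 to $\Lambda=\Omega$ and $f(x,z)=\gamma(\langle x\rangle,z)$.

For (i), put $e(n,\xi)=h(\xi|n)-h(\xi|(n-1))$. The constant allocation with value $\xi$ has $E=f(\xi)$. Thus $v=\infty$ on the cube, and this value is attained at each of its points outside $T$. At a cost in $T$ every allocation is constant, and so has finite effectiveness.

For (ii), list the sets $W(n,j)$ as $W_1,W_2,\dots$ and put
$$e(n,\xi)=2^{-h(\xi|(n-1))}-2^{-h(\xi|n)}+\mathbf 1_{W_1\cup\dots\cup W_n}(\langle x\rangle).$$
A constant allocation has $E=\infty$ if its cost is in $W$, and $E=1-2^{-f(\xi)}$ otherwise. Off $W$ all allocations are constant, so there $v=1$, and this value is attained exactly off $T$.

COROLLARY 4.3. *Let $T\subset(0,1)$. In order that some homeomorphism of $[0,1]$ carry $T$ onto the failure set of a problem with $k=1$, it is necessary and sufficient that $T$ be coanalytic and that $(0,1)\setminus T$ be uncountable in every subinterval.*

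*Proof.* Necessity follows from Theorem 3.1. Under the stated conditions, $(0,1)\setminus T$ contains a Cantor set in every subinterval. Lemma 2.3 gives $\varphi$ with $\varphi(W)\cap T=\varnothing$, and Theorem 4.2 applies to $\varphi^{-1}(T)$.

*Remark* 4.4. By Theorem 3.1 (ii), no countable set could serve as $W$. When $k=1$, each point of $W(n,j)$ is within $1/\Pi_i$ of a multiple of $1/(2\Pi_{i-1})$ for every $i\in J(n,j)$. It is therefore rational or Liouville, which justifies the example in § 1.

One may also have $Y(n)\subset\mathbb R^k$ and $c(n,y)=y$. Replace $\Omega$ by its image under $c(n,\cdot)$, and replace $e(n,\cdot)$ by its maximum over each fiber. The new $e(n,\cdot)$ is u.s.c., and $v$ and $F$ are unchanged.

**5. Failure sets with finitely many alternatives.** In this section $k=1$. By Theorem 3.1 (iii), the method of § 4 is no longer available. Moreover, changing finitely many terms tends to spread a failure from one cost to a dense set of costs. We must supply those other costs with optimal allocations.

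Fix a nonempty $\sigma$-compact $M\subset(0,1)$ such that $M-M$ has empty interior, and a coanalytic $T\subset M$. Both $M-M$ and $M$ are meager. Since compact nowhere dense subsets of the line are zero-dimensional, $M$ is a union of disjoint compact sets $K_1,K_2,\dots$, some possibly empty.

We shall have $Y(n)\subset[0,1]$ and $c(n,y)=y$. Members of $Y(n)$ are called *digits*. Let $V$ be the rational span of all digits, and put
$$P_n=Y(1)+\dots+Y(n),\qquad\Delta_n=P_n-P_n+P_n-P_n.$$

LEMMA 5.1. *There are positive numbers $t_0=1,t_1,t_2,\dots$ and finite sets $Y(n)$ such that, for $n\in\omega$:*

(a) *$t_n\le t_{n-1}/4$, the least and greatest members of $Y(n)$ are $0$ and $t_{n-1}-t_n$, and the distances between consecutive members lie in $(t_{n+1},t_n/10)$;*

(b) *the nonzero digits of all the sets $Y(i)$ form a linearly independent family over $\mathbb Q$;*

(c) *$V\cap(M-M)=\{0\}$, and $M$ misses $V$, $1+V$, and the points $3t_n/4$ and $1-3t_n/4$;*

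(d) *if $i,j\le n+1$, $u\in K_i$, $u'\in K_j$, $g\in\Delta_n$, and $|u-u'-g|\le2t_{n+1}$, then $i=j$ and $g=0$.*

*Proof.* The set $Z=(M-M)\cup M\cup(M-1)$ is meager. Suppose a countable rational vector space $V'$ meets $Z$ only in 0. Then for all $y$ outside a meager set, $y\notin V'$ and $V'+\mathbb Qy$ meets $Z$ only in 0. Hence digits can be adjoined one at a time, each in any prescribed open interval, while (b) and the conditions on $V$ in (c) are maintained.

Suppose $Y(1),\dots,Y(n)$ have been chosen. The compact set $K_i-K_j$ misses the finite set $\Delta_n$ if $i\ne j$, and misses $\Delta_n\setminus\{0\}$ if $i=j$. So (d) and the upper bounds on $t_{n+1}$ in (a) hold for all small $t_{n+1}$. Choose such a $t_{n+1}$, outside a meager set, so that $t_n-t_{n+1}$ may be adjoined and the last part of (c) holds. Then adjoin enough intermediate digits to form $Y(n+1)$.

By (a), $\sum_{i>n}q_i$ takes exactly the values in $[0,t_n]$; denote it by $r_n(q)$. In particular $C(\Psi)=[0,1]$. A prefix $\alpha$ of length $n$ extends to an allocation of cost $w$ iff its *remainder* $s=w-\sum_i\alpha_i$ lies in $[0,t_n]$. We call $\alpha$ *open for $w$* if $0<s<t_n$. An allocation is *interior* if all its prefixes are open for its cost.

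Suppose $\alpha$ is open for $w$, and let $\nu>n$ be least such that $\min(s,t_n-s)\ge3t_\nu/4$. An allocation $q$ of cost $w$ extending $\alpha$ is a *central continuation* of $\alpha$ if the following two conditions hold:

- for $n<i<\nu$, $q_i$ is the least digit if $s<t_n/2$ and the greatest digit otherwise;
- for $i\ge\nu$, $t_i/4\le r_i(q)\le3t_i/4$.

LEMMA 5.2. *Central continuations are interior. They can be constructed digit by digit, with at least two consecutive digits available at each index $i\ge\nu$, whatever the earlier choices.*

*Proof.* The prescribed digits preserve the distance from the remainder to the relevant end of its interval, so the prefixes stay open. By the minimality of $\nu$ and (a), the remainder $s'$ at index $\nu-1$ is at least $3t_\nu/4$ from both ends of $[0,t_{\nu-1}]$. The digits available at $\nu$ are those in $[s'-3t_\nu/4,\,s'-t_\nu/4]$. This is a subinterval of $[0,t_{\nu-1}-t_\nu]$ of length $t_\nu/2$, so it contains two consecutive digits. The new remainder is at least $t_\nu/4\ge t_{\nu+1}$ from both ends of $[0,t_\nu]$, and the argument repeats.

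We now define $e$. Call an allocation of cost $w\in(0,1)$ *central* if it is a central continuation of the empty prefix, and write $\nu(w)$ for the corresponding index. By (c), $\nu(w)$ and the prescribed initial digits are constant near each point of $M$. Hence the set $\Lambda$ of central allocations with cost in $M$ is relatively closed in $C^{-1}(M)$.

Color the members of each $Y(n)$ alternately 0 and 1. For $q\in\Lambda$, let $\chi(q)\in2^\omega$ list the colors of the $q_i$ with $i\ge\nu(C(q))$. Then $\chi$ is continuous. By Lemma 5.2, it maps the central allocations of any one cost in $M$ onto $2^\omega$. Take $\gamma$ from Lemma 2.2 with $S=\mathbb R\setminus T$, and take $h$ and $H$ from Lemma 2.1 with $f(q)=\gamma(C(q),\chi(q))$ on $\Lambda$.

For $n\ge1$, call $y\in Y(n+1)$ *reserved* if $y=q_{n+1}$ for some allocation $q$ with $C(q)\in K_1\cup\dots\cup K_n$. If $q'$ is another such allocation, then
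$$\Big|C(q)-C(q')-\sum_{i\le n}(q_i-q_i')\Big|\le t_{n+1},$$
so $q|n=q'|n$ by (d) and (b). We may therefore set $e(1,\cdot)=0$ and
$$e(n+1,y)=\begin{cases}h(q|n)-h(q|(n-1))&\text{if $y$ is reserved, with $q$ as above},\\1&\text{otherwise.}\end{cases}$$
The sum telescopes, and we obtain
$$H(q)-j\le E(q)\le H(q)+j\qquad\text{whenever }C(q)\in K_j.\tag{5.1}$$

Call a prefix $\alpha$, open for $w$, a *trap for $w$* if every interior allocation of cost $w$ extending $\alpha$ has reserved digits at all indices beyond $\max(|\alpha|,1)$. An open prefix which is not a trap has a longer open extension whose last digit earns 1. Iterating, we obtain:

(5.2) *If a prefix is open for $w$ and neither it nor any extension is a trap for $w$, then $E=\infty$ is attained at $w$.*

By (b), a number $g=\sum_{i\le m}(q_i-q_i')$ determines the set $I(g)$ of indices $i\le m$ with $q_i\ne q_i'$. It also determines $q_i$ and $q_i'$ for $i\in I(g)$; we denote them by $a_i(g)$ and $a_i'(g)$.

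LEMMA 5.3. *If $\alpha$ is a trap for $w$, then $w=u+g$, where $u\in M$ and $g\in P_N-P_N$ for some $N$. Moreover, every interior allocation $q$ of cost $w$ extending $\alpha$ has $q_i=a_i(g)$ for $i\in I(g)$.*

*Proof.* Let $\mathcal R$ be the set of these allocations. By Lemma 5.2, it is nonempty, and there is $N>|\alpha|$ such that no coordinate beyond $N$ is constant on $\mathcal R$.

Let $m\ge N$ and $q\in\mathcal R$. Since $q_{m+1}$ is reserved, there is $q'$ with $q_{m+1}'=q_{m+1}$ and $u_m=C(q')\in K_1\cup\dots\cup K_m$. With $g_m=\sum_{i\le m}(q_i-q_i')$, we have
$$|w-u_m-g_m|\le t_{m+1}.\tag{5.3}$$
Comparing two instances of (5.3) and using (d), we see that $g_m$ does not depend on $q$ or $q'$. Thus $q_i=a_i(g_m)$ for all $q\in\mathcal R$ and $i\in I(g_m)$. It follows that $I(g_m)\subset\{1,\dots,N\}$ and $g_m\in P_N-P_N$.

Fix one $u_m$ for each $m\ge N$. By (5.3),
$$|u_{m+1}-u_m-(g_m-g_{m+1})|\le2t_{m+1},\qquad g_m-g_{m+1}\in\Delta_N\subset\Delta_m.$$
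By (d), all $g_m$ equal one number $g$, and all $u_m$ lie in one $K_j$. Hence $w-g=\lim u_m\in K_j$.

THEOREM 5.4. *Suppose $T$ is a coanalytic subset of a $\sigma$-compact set $M\subset(0,1)$ for which $M-M$ has empty interior. Then $T$ is the failure set of a problem with finite $Y(n)\subset[0,1]$, $c(n,y)=y$, $e(n,y)\in\{0,1\}$, and $C(\Psi)=[0,1]$.*

*Proof.* We may assume $M\ne\varnothing$ and use the problem just constructed. Each of the costs 0 and 1 has only one allocation.

Let $w\in M$. On allocations of cost $w$, $H$ equals $f$ on $\Lambda$ and is finite off $\Lambda$. By (5.1) and the choice of $\gamma$, $v(w)=\infty$, and this is attained iff $w\notin T$.

Let $w\in(0,1)\setminus M$. We must show that a maximum exists. By (5.2), we may assume there is a trap for $w$. Then $w=u+g$ as in Lemma 5.3, with $g\ne0$. By (c), $u$ and $g$ are the same for all traps. Also $w\notin V\cup(1+V)$, and since $t_i\in1+V$ for all $i$, every allocation of cost $w$ is interior. Let $n=\max I(g)$. If some allocation $q$ of cost $w$ has $q_n\ne a_n(g)$, then by Lemma 5.3, (5.2) applies to $q|n$.

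There remains the case in which all allocations of cost $w$ have the same $n$th digit. By Lemma 5.2, $n<\nu(w)$, so $w$ is within $3t_n/4$ of 0 or of 1. We treat $w<3t_n/4$. The other case follows by interchanging least and greatest digits and replacing $r_i$ by $t_i-r_i$.

Let $\zeta$ be the least positive member of $Y(n)$. If $w\ge\zeta$, the prefixes $(0,\dots,0,0)$ and $(0,\dots,0,\zeta)$ of length $n$ would both extend to cost $w$. Hence $w<\zeta<t_n/10$. By (a), every allocation $q$ of cost $w$ begins with $n$ zeros, so $a_i(g)=0$ for $i\in I(g)$.

Replace $q_i$ by $a_i'(g)$ for $i\in I(g)$. The result $q'$ has cost $u$, with $q_n'\ne0$ and $r_n(q')=w<t_n/10$. If $q'$ were central, the last inequality would force $n<\nu(u)$. Its first $n$ digits would then be the greatest ones, giving
$$r_n(q')=t_n-(1-u)>t_n/4,$$
a contradiction.

Thus the allocations $q'$ form a compact set disjoint from the closure of $\Lambda$. By Lemma 2.1 and (5.1), $E$ is bounded on this set. Since $E(q)\le E(q')+n$, $E$ is bounded on the allocations of cost $w$. Being integer-valued, it attains its maximum there.

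COROLLARY 5.5. *Let $T\subset(0,1)$. In order that some homeomorphism of $[0,1]$ carry $T$ onto the failure set of a problem with $k=1$ and all $Y(n)$ finite, it is necessary and sufficient that $T$ be coanalytic and meager.*

*Proof.* Necessity follows from Theorem 3.1. For sufficiency, let $K=\{\sum_iz_i4^{-i}:z\in2^\omega\}$ and $M=(K+\mathbb Q)\cap(0,1)$. Then $K-K$ has measure zero, and hence so has $M-M$. Since $M$ contains a Cantor set in every subinterval, Lemma 2.3 carries $T$ into $M$. Apply Theorem 5.4.

**6. Necessity of the homeomorphism.** Theorem 5.4 realizes some sets exactly, among them all countable subsets of $(0,1)$. We now show that not every meager Borel set can be realized with finite $Y(n)$, even approximately in the sense of ignoring null sets. The reason is that many costs must share a few tail costs.

THEOREM 6.1. *Suppose $k=1$ and every $Y(n)$ is finite. There are finite sets $G_1\subset G\subset(0,1)$ such that no $w$ with $|w|<1/100$ satisfies $\{g\in G:w+g\in F\}=G_1$.*

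*Proof.* Choose $n$ so that every tail $(q_{n+1},q_{n+2},\dots)$ has cost at most $1/100$ in absolute value. Let $P$ be the finite set of costs of prefixes of length $n$. Let $\pi(p)$ be the greatest effectiveness of such a prefix with cost $p$.

A large box in a basis of the group generated by $P$ is a nonempty finite set $A$ with $|A-P|\le2|A|$. For real $x$, put
$$G=(A+x)\cap(0,1),\qquad\Sigma=(A+x-P)\cap[-1/50,1/50].$$
The integrals of $|G|$ and $|\Sigma|$ with respect to $x$ are $|A|$ and at most $2|A|/25$. So we can fix $x$ for which $N=|G|$ and $m=|\Sigma|$ satisfy $m<N/10$.

Let $|w|<1/100$ and $g\in G$. Every allocation of cost $w+g$ has tail cost $w+s$ for some $s\in\Sigma$ with $g-s\in P$. Call such an $s$ *available* to $g$. If nothing is available to some $g$, take $G_1=\{g\}$. Assume this does not happen.

Let $R_s$ be the set of effectiveness values of tails of cost $w+s$. Call $s$ *bad* if $R_s$ is nonempty and has no greatest member. Define real numbers $y_s$ as follows:

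- if $\sup R_s$ is finite, $y_s=\sup R_s$ for bad $s$ and $y_s=\sup R_s+\varepsilon$ otherwise;
- if $\sup R_s=\infty$, $y_s=L$ for bad $s$ and $y_s=2L$ otherwise;
- if $\sup R_s=-\infty$, $y_s=-L$.

Let $\sigma(g)$ be the least available $s$ maximizing $\pi(g-s)+y_s$. If $\varepsilon>0$ is small enough and $L$ is large enough, depending on $w$, then $w+g\in F$ iff $\sigma(g)$ is bad.

The map $\sigma:G\to\Sigma$ is determined by the sizes of its fibers. This is the familiar optimality argument for transportation problems; compare [1]. Indeed, suppose $\sigma$ and $\sigma'$ arise from $y$ and $y'$ and have equal fiber sizes. Sum over $g$ the inequalities
$$\pi(g-\sigma(g))+y_{\sigma(g)}\ge\pi(g-\sigma'(g))+y_{\sigma'(g)}.$$
The terms in $y$ cancel, and using $y'$ gives the reverse inequality between the sums. So each inequality is an equality, whence $\sigma(g)\le\sigma'(g)$. By symmetry, $\sigma=\sigma'$.

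As $w$ varies, the number of sets $\{g\in G:w+g\in F\}$ is therefore at most
$$2^m\binom{N+m}{m}\le2^m4^m(5/4)^{N+m}=10^m(5/4)^N<2^N.$$
Hence some subset $G_1$ of $G$ does not occur.

COROLLARY 6.2. *There is a meager Borel set $T\subset(0,1)$ which differs by a set of positive Lebesgue measure from the failure set of every problem with $k=1$ and all $Y(n)$ finite.*

*Proof.* Let $U_1,U_2,\dots$ list every finite union of open rational intervals infinitely often. If $O_i\subset\mathbb R$ is dense and open, the measure of
$$\{w:|w|<1/i,\ w+g_1\in O_i,\dots,w+g_i\in O_i\}$$
is a positive continuous function of $(g_1,\dots,g_i)\in[0,1]^i$. Let $\beta_i>0$ be its minimum. Choose the $O_i$ successively so small that $\bigcup_{j>i}O_j$ has measure less than $\beta_i/i$ for each $i$. Put
$$O_i'=O_i\setminus\bigcup_{j>i}O_j,\qquad T=(0,1)\cap\bigcup_i(O_i'\cap U_i).$$
The $O_i'$ are disjoint and nowhere dense, so $T$ is meager.

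Given $G_1\subset G$ from Theorem 6.1, choose $i\ge\max(100,|G|)$ such that for $|w|<1/i$ we have $w+G\subset(0,1)$ and $(w+G)\cap U_i=w+G_1$. The set of such $w$ with $w+G\subset O_i'$ has positive measure. For each of them, $\{g\in G:w+g\in T\}=G_1$. Hence $T$ and $F$ cannot agree almost everywhere.

**7. Two alternatives and ranges of vector measures.** Now let $k=1$, $Y(n)=\{0,1\}$, $c(n,y)=a_ny$, and $e(n,y)=b_ny$. Allocations are subsets of $\omega$. If $\sum|b_n|<\infty$, then $F$ is empty and the range of $(C,E)$ is compact. For positive $b_n$, we show that no weaker rate of decay ensures even that these sets are Borel.

Widely separated scales are used below to pack many equations into one, as in the classical reductions to the knapsack problem [8]. For absolutely convergent planar series, Kula and Nowakowski [10, Theorem 4.1] have realized prescribed compact sets of a certain type as sections of the set of subsums.

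THEOREM 7.1. *Suppose $b_n>0$, $b_n\to0$, $\sum b_n=\infty$, and $S\subset2^\omega$ is analytic. There are summable $a_n>0$ and a continuous injection $\iota:2^\omega\to\mathbb R$ such that $v(\iota(x))=2$ for every $x$, this value being attained iff $x\in S$.*

*Proof.* Regard $2^\omega$ as a subset of the line and take $\gamma$ from Lemma 2.2. The function $f(x,z)=2-2^{-\gamma(x,z)}$ is l.s.c. on $(\{0,1\}^2)^\omega$, with values in $[1,2]$. Hence
$$\tau(\alpha)=(1-2^{-|\alpha|})\inf_{[\alpha]}f$$
increases strictly along each branch, from 0 to the value of $f$ on that branch.

Treat the nonempty prefixes $\alpha$ one at a time, in order of length. Choose disjoint nonempty finite sets $I_\alpha\subset\omega$ so that the sum of $b_n$ over the sets assigned to $\alpha$ and its predecessors lies in $(\tau(\alpha)-2^{-|\alpha|},\tau(\alpha))$. This is possible because the finite subsums of any tail of $\sum b_n$ are dense in $(0,\infty)$.

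In the tree of prefixes, replace the edge from $\alpha^-$ to $\alpha$ by a directed path whose edges are labeled by the members of $I_\alpha$. The sum of $b_n$ along the branch $(x,z)$ is then $f(x,z)$. Let each unused index label an isolated directed edge with two new vertices.

Introduce a scale $\varepsilon_u$ for each vertex $u$ and a scale $\delta_l$ for each $l\in\omega$. If $n$ labels an edge from $u$ to $u'$, put $a_n=\varepsilon_u-\varepsilon_{u'}$. Add $\delta_l$ to $a_n$ if this edge is the first on the path for a prefix of length $l$ whose last $x$-entry is 1.

List all the scales as $\theta_1,\theta_2,\dots$, with the initial vertex of each edge coming before its terminal vertex. Each $\theta_i$ occurs in a finite number $N_i\ge1$ of the $a_n$. Choose positive values decreasing so rapidly that
$$\sum_{j>i}2N_j\theta_j<\theta_i\qquad\text{for all }i.$$
Then the $a_n$ are positive and summable, and the value of $\sum_{n\in A}a_n$ determines the integer coefficient of every scale in it.

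Put $\iota(x)=\varepsilon_{\rm root}+\sum_lx_l\delta_l$, and suppose $A$ has cost $\iota(x)$. The coefficients of the $\varepsilon_u$ show that exactly one edge of $A$ leaves the root, and that at every other vertex as many edges of $A$ leave as enter. Thus $A$ contains no isolated edge and is a single infinite path from the root. The coefficients of the $\delta_l$ show that this path is a branch $(x,z)$ with the given $x$. Conversely, each such branch has cost $\iota(x)$. The values of $E$ at this cost are therefore the numbers $f(x,z)$, $z\in2^\omega$, and the theorem follows.

COROLLARY 7.2. (i) *For every $(b_n)$ as in Theorem* 7.1, *there are summable $a_n>0$ such that neither $F$ nor the finite part of the range of the measure $A\mapsto\sum_{n\in A}(a_n,b_n)$ is a Borel set.*

(ii) *There is a conditionally convergent series in $\mathbb R^2$ whose set of sums of convergent subseries is not a Borel set.*

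*Proof.* Take $S$ analytic and not Borel. Then $\iota^{-1}(F)=2^\omega\setminus S$, and $(\iota(x),2)$ lies in the range iff $x\in S$. This proves (i).

For (ii), include in the construction one more isolated edge for each $n$, with cost $a_n'$. The series
$$(a_1,b_1)+(a_1',-b_1)+(a_2,b_2)+(a_2',-b_2)+\cdots$$
converges, but not absolutely. A subseries with first coordinate $\iota(x)$ uses none of the added terms. So again $(\iota(x),2)$ is a subsum iff $x\in S$.

*Remark* 7.3. Corollaries 4.3 and 5.5 concern one constraint and classify failure sets only up to homeomorphism. We do not know an exact description for finite $Y(n)$; it must lie between Theorems 5.4 and 6.1. Nor do we know whether Corollary 5.5 holds with a bounded number of alternatives, since Theorem 7.1 prescribes $F$ only on a Cantor set.
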